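# Limits of Shadow-Free Node Deployment for Wirelessly Powered Sensor Networks with Multiple Chargers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Redundant nodes let a wirelessly powered sensor network harvest more energy, but nodes in the same region shadow each other. Du, Xiao and Fischione modelled this effect with parallel rays, estimated it for randomly placed nodes, and optimized the number of nodes. We ask how far their harvesting gain can be improved by choosing the node positions. We use their planar ray model, with nodes that are discs of diameter 1 inside a disc of diameter $W$, so that at most $W$ nodes can be unshadowed. For any $K$ charger bearings, we prove that at least $(1-17W^{-1/(288K)})W$ nodes can be placed so that no node shadows another from any charger. Conversely, for $K\ge3$ we give $K$ bearings for which every such placement has at most $1+(W-1)\tanh\frac{\ln 2W}{K-2}$ nodes. Hence, for worst-case bearings and $W\to\infty$, shadow-free placements can capture almost the whole beam if and only if $K=o(\log W)$. When the bearing is uniformly distributed and $2\le n\le W$, we show that the least mean shadowing loss of $n$ nodes lies between $1/(2\pi)$ and $1-2/\pi$ times $(n-1)^2/(W-1)$.

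**Index Terms**—Wirelessly powered sensor networks, node placement, shadowing, lower bounds, hypergraph matching

## I. INTRODUCTION

A wirelessly powered sensor network (WPSN) can run indefinitely only if each monitored region harvests as much energy as it consumes. One way to raise the harvest is to put several nodes in a region, so that they intercept more of the beam sent by an energy base station (eBS). Du, Xiao and Fischione [1] describe this benefit by a concave function $g(x)$, the harvest of $x$ nodes relative to that of one node. Given $g$, their greedy algorithm finds the fewest nodes that meet the energy balance.

Within that formulation, any further saving must come from $g$ itself. The function used in the simulations of [1] is derived in its Appendix A. There, the beam is a bundle of parallel rays, the nodes are dropped at random, and each ray is absorbed by the first node it meets. If the beam is $W$ nodes wide, then $W$ random nodes catch about 63% of it.

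With one eBS the remedy is easy, because a row of nodes across the beam catches everything. However, [1] proposes multiple and mobile chargers as the next step, and a row is a poor placement when seen from other directions. We therefore ask how many chargers one placement can serve almost without loss. Our contributions, all within the ray model, are the following.

- For $K\ge3$, we exhibit $K$ bearings for which every shadow-free placement misses at least a fraction $\frac12(2W)^{-2/(K-2)}$ of the beam. A bound weaker by a factor $K+1$ holds for all placements of at most $W$ nodes.
- For arbitrary $K$ bearings, we prove that some shadow-free placement misses at most a fraction $17W^{-1/(288K)}$. The worst-case exponent is thus of order $1/K$, and the threshold for shadow-free placements is $K\asymp\log W$.
- For fixed $K$ and a suitable energy demand, these placements use fewer nodes than the gain of [1] requires, by a factor of order at least $\log W$.
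- For a uniformly distributed bearing and $2\le n\le W$ nodes, no placement reduces the shadowing loss of [1] by more than a factor $\pi n/(n-1)$.

Section II reviews earlier work, and Section III states the model. Section IV treats static chargers and Section V a mobile charger. Section VI evaluates the bounds, and Section VII concludes. The proofs are collected in the Appendix.

## II. RELATED WORKS

Deployment studies for wireless charging mostly concern the positions of the chargers [2], [3]. Placing several nodes at one site to increase the charging efficiency was considered in [4]. The closest work is [1], which introduces the shadowing model used here and studies it by simulation, for one bearing and random positions. We know of no earlier bounds for optimized positions under several bearings.

In geometry, the mean length of the shadow of a planar set is known as its Favard length. Sets whose Favard length is nearly maximal for their length are studied in [5]. The work in [6] minimizes the variance of the number of intersections between a one-dimensional set and a random line. A variance bound alone does not bound our loss from below, because the variance may come from a few lines that meet many nodes. We compare two node sizes instead.

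Our construction reduces placement to hypergraph matching. The theorems of Frankl–Rödl and Pippenger, and Kahn's fractional version [7], give nearly perfect matchings when codegrees are small. Vu [8] and Gould and Kelly [9] give strong quantitative forms for fixed edge size. Growing edge size is treated in [10], under a much stronger codegree condition than we can meet. Here the edge size may be of order $\log W$ while some relative codegrees remain constant, so we prove a matching bound suited to that situation.

Several ingredients are borrowed. The matching proof combines optimization over weights, as in Motzkin and Straus [11], with the averaging induction of Shearer [12], a weighted form of which appears in [13]. We also use Archimedes' projection of the sphere, familiar from Tarski's plank problem, and Hunter's bound for unions [14].

## III. SYSTEM MODEL AND PROBLEM FORMULATION

The model of [1] specifies the widths of a node and of a region across the beam. To make these widths the same for every charger, we take both to be discs. A node is an open disc of diameter 1, and the region is a closed disc of diameter $W$ centred at the origin. In the theorems, $W\ge2$ is an integer. The definitions also apply to real diameters.

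A *placement* is a finite set $P\subset\mathbb R^2$ of node centres, with $|p|\le(W-1)/2$ for all $p\in P$ and with mutual distances at least 1. A charger has *bearing* $\theta\in\mathbb R/\pi\mathbb Z$ if its rays are orthogonal to $u_\theta=(\cos\theta,\sin\theta)$. The harvested power, in units of the power of one isolated node, is the length

$$G(P,\theta)=\Big|\bigcup_{p\in P}\big(p\cdot u_\theta-\tfrac12,\ p\cdot u_\theta+\tfrac12\big)\Big|\le\min\{|P|,W\}. \tag{1}$$

We call $|P|-G(P,\theta)$ the *shadowing loss*.

For random positions and $W=20$, the gain in [1] is fitted by a geometric series with ratio $0.949$. This agrees with the ratio $1-1/W$, so we take as the baseline

$$g_0(n)=W\big(1-(1-1/W)^n\big). \tag{2}$$

**Definition 1.** Let $\Theta$ be a nonempty finite set of bearings. A placement is *shadow-free* for $\Theta$ if $|(p-q)\cdot u_\theta|\ge1$ for all distinct $p,q\in P$ and all $\theta\in\Theta$. The largest size of such a placement is $\nu(W,\Theta)$.

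In a shadow-free placement, every node receives full power from every charger. Thus $g(x)=x$ is attainable for all $x\le\nu(W,\Theta)$, and the equal-sharing assumption of [1] holds exactly. Our main problem is to estimate the worst-case fraction of the beam that is missed,

$$\delta_K(W)=\max_{|\Theta|=K}\Big(1-\frac{\nu(W,\Theta)}{W}\Big).$$

To connect this with network design, let eBS $k$ see region $i$ at bearing $\theta_{ik}$ with efficiency $\alpha_{ik}$. It spends a fraction $\beta_{ik}$ of its time on that region, where $\sum_i\beta_{ik}\le1$. As in [1], $c_i$ is the sensing and transmission cost of the region, and $c$ is the static cost of a node. If the transmit power is $\rho$ and received energies add, the average energy balance is

$$\rho\sum_{k=1}^K\beta_{ik}\alpha_{ik}G(P_i,\theta_{ik})\ge c_i+c|P_i|\qquad\forall i. \tag{3}$$

For $K=\rho=1$, this is the condition behind Lemma 1 of [1]. Battery dynamics are outside our scope.

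## IV. NODE DEPLOYMENT FOR MULTIPLE STATIC CHARGERS

We first construct bearings that force a loss. We then show that no bearings are much worse.

### A. Lower Bound on the Loss

Let $K\ge3$, and let $\tau_1<\dots<\tau_{K-1}$ be equally spaced from $-\ln2W$ to $\ln2W$. Let $\Theta^*$ be the set of $K$ bearings with unit vectors

$$u_0=(1,0),\qquad u_k=\Big(\tanh\tau_k,\ \frac1{\cosh\tau_k}\Big),\quad1\le k\le K-1,$$

and put

$$r=\tanh\frac{\ln2W}{K-2}.$$

These bearings approach $u_0$ roughly geometrically from both sides. Two nodes whose shadows are adjacent at $u_0$ then overlap at another bearing, whatever their distance along the rays.

**Lemma 1.** *Let $v=(a,b)$ with $a\ge1$ and $|b|\le W-1$. Then $|v\cdot u_k|\le ra$ for some $1\le k\le K-1$.*

Applying the lemma to consecutive nodes gives the following theorem.

**Theorem 1.** *Let $K\ge3$.*

*(a) We have $\nu(W,\Theta^*)\le1+r(W-1)$.*

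*(b) For every placement $P$ of $n\ge1$ nodes, some $\theta\in\Theta^*$ satisfies*

$$n-G(P,\theta)\ge\frac{n-1-r(W-1)}{K+1}.$$

### B. Placement for Arbitrary Bearings

For each bearing, we reserve a random family of thin, well-spaced strips. A candidate position lies in one reserved strip of every bearing. We then need many candidates, no two of which share a strip. This is a matching problem.

Let $X_1,\dots,X_m$ be disjoint finite sets of vertices, and let $H\subseteq X_1\times\dots\times X_m$ be a set of edges. A *matching* is a set of edges with no common vertices. For weights $\mu_e\ge0$ on $H$, let $|\mu|$ be the total weight, and let $\mu(v)$ be the weight of the edges containing $v$.

An ordered pair $(e,f)$ of edges, possibly equal, is *linked* if they agree in at least two coordinates. In that case $J(e,f)$ denotes the largest coordinate in which they agree. With $x_+=\max\{x,0\}$, define

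$$\Psi(\mu)=\sum_v(\mu(v)-1)_+^2,\qquad Q_z(\mu)=\sum_{(e,f)\text{ linked}}z^{J(e,f)}\mu_e\mu_f .$$

**Lemma 2.** *For every $H$, every $\mu$ and every $0<\epsilon\le1/2$, there is a matching of size at least*

$$(1-2\epsilon)|\mu|-\Psi(\mu)/\epsilon-Q_{6/\epsilon^3}(\mu).$$

The constants do not depend on $m$, which is what allows logarithmically many chargers. The lemma applies when the separations between the bearings grow geometrically.

**Lemma 3.** *Let $s\ge12$ be an integer and $U\ge s$ a real number. Suppose that, for all $k<l\le m$, the distance between $\theta_k$ and $\theta_l$ in $\mathbb R/\pi\mathbb Z$ is at least $s^{16l}/U$. Then the disc of diameter $U-1$ contains at least $(1-8/s)U$ points whose projections on each $u_{\theta_k}$ are at least $1+1/s$ apart.*

Arbitrary bearings need not be separated in this way. Bearings much closer than $1/U$ can be merged, so the obstacle is angles comparable to $1/U$.

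The $K$ bearings cut $\mathbb R/\pi\mathbb Z$ into $K$ arcs, which we call *gaps*. Put $\Lambda=s^{32}$. We call a diameter $U>0$ *good* if, for every integer $j\ge1$, fewer than $j$ gaps have length in $(\Lambda^{-j}/U,\ \Lambda^j/U)$.

**Lemma 4.** *Let $s\ge12$ be an integer and $|\Theta|=K$.*

*(a) If $U\ge s$ is good, then $\nu(U,\Theta)\ge(1-8/s)U$.*

*(b) The set of real $t$ for which $\Lambda^t$ is not good has measure at most $4K$.*

The diameter $W$ itself may not be good. We therefore write it as a product of two good diameters, arrange nodes into a small cluster, and arrange copies of that cluster in the region.

**Theorem 2.** *For every $K\ge1$ and every set $\Theta$ of $K$ bearings,*

$$\nu(W,\Theta)\ge\big(1-17\,W^{-1/(288K)}\big)W.$$

### C. Performance Analysis and Discussions

*1) Threshold on the number of chargers:* We have $1-r=2/(1+(2W)^{2/(K-2)})\ge(2W)^{-2/(K-2)}$. Theorem 1(a) gives $\delta_K(W)\ge(1-1/W)(1-r)$. Together with Theorem 2, this proves our main conclusion.

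**Corollary 1.** *For $K\ge3$,*

$$\tfrac12(2W)^{-2/(K-2)}\le\delta_K(W)\le17\,W^{-1/(288K)}.$$

*As $W\to\infty$, we have $\delta_K(W)\to0$ if and only if $K=o(\log W)$. If $K/\log W\to\infty$, then $\delta_K(W)\to1$.*

*2) Partial shadows:* The upper bound on $G(P,\theta)$ in Theorem 1(b) increases with $n$. Hence every placement of at most $W$ nodes misses at least a fraction $(2W)^{-2/(K-2)}/(2K+2)$ of some beam of $\Theta^*$. For fixed $K$, allowing partial shadows therefore leaves the exponent of order $1/K$. Because of the factor $K+1$, the logarithmic threshold is proved only for shadow-free placements.

*3) Consequences for node deployment:* The placements of Theorem 2 are nearly optimal among all placements, and they can save an unbounded factor over (2).

**Corollary 2.** *Suppose that all regions have diameter $W$, that there are $K$ chargers, and that $\eta=17W^{-1/(288K)}<1$.*

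*(a) If some placements satisfy (3) with $\rho=1$, then shadow-free placements with no more nodes in any region satisfy (3) with $\rho=1/(1-\eta)$.*

*(b) The gain $y=\lceil(1-\eta)W\rceil$ is attained at all $K$ bearings by $y$ nodes. In contrast, $g_0(n)\ge y$ requires*

$$n\ge y\Big(\frac{\ln W}{288K}-\ln17\Big).$$

## V. NODE DEPLOYMENT FOR A MOBILE CHARGER

Consider a charger that circles the region at constant speed and distance, or one whose bearing is uniformly random. The relevant gain is

$$\bar G(P)=\frac1{2\pi}\int_0^{2\pi}G(P,\theta)\,d\theta .$$

The next theorem covers all placements, shadow-free or not.

**Theorem 3.** *For $2\le n\le W$,*

$$\frac1{2\pi}\cdot\frac{(n-1)^2}{W-1}\ \le\ \min_{|P|=n}\big(n-\bar G(P)\big)\ \le\ \Big(1-\frac2\pi\Big)\frac{(n-1)^2}{W-1}.$$

The baseline loss satisfies $n-g_0(n)\le n(n-1)/(2W)$. Optimizing the positions can therefore reduce it by a factor of at most $\pi n/(n-1)$. For $n=W\to\infty$, the captured fraction is asymptotically at most $1-1/(2\pi)<0.841$. For any fixed number of static chargers, it can be made to tend to 1.

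## VI. NUMERICAL EXAMPLES

We evaluate the bounds for the dimensions used in [1], namely 5 cm nodes in a 1 m beam, so that $W=20$. One charger allows 20 unshadowed nodes. For the bearings $\Theta^*$ with $K=4$, $6$ and $10$, Theorem 1 allows at most 19, 14 and 9 nodes, respectively. Table I gives the bounds for a mobile charger.

**TABLE I.** Mean gain for a uniformly distributed bearing, $W=20$

| Nodes $n$ | Baseline $g_0(n)$ | Attainable | Upper bound |
|---|---|---|---|
| 10 | 8.03 | 8.45 | 9.33 |
| 20 | 12.83 | 13.09 | 16.98 |

Theorem 2 gives no information at this size. It is an asymptotic existence result whose constants have not been optimized, and we do not claim an efficient algorithm for it.

## VII. CONCLUSIONS AND FUTURE WORKS

We bounded the improvement that node positioning can bring to the ray model of [1]. With $o(\log W)$ static chargers at arbitrary bearings, the ideal gain $\min\{n,W\}$ is asymptotically attainable without shadows. This range is best possible for shadow-free placements and worst-case bearings. With a uniformly distributed bearing and at most $W$ nodes, only a constant factor of the shadowing loss can be removed.

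The constant in the exponent of Corollary 1 remains open, as does the threshold when partial shadows are allowed. The bearings $\Theta^*$ are clustered and depend on $W$, and we do not know whether equally spaced bearings have the same threshold. Models that include diffraction would need a separate analysis.

## APPENDIX: PROOFS

### A. Lemma 1

*Proof:* We have $|b/a|\le W-1\le\sinh(\ln2W)$. Hence $\sinh\tau_k\le-b/a\le\sinh\tau_{k+1}$ for some $k$. Since $v\cdot u_k=(a\sinh\tau_k+b)/\cosh\tau_k$,

$$|v\cdot u_k|\cosh\tau_k+|v\cdot u_{k+1}|\cosh\tau_{k+1}=a(\sinh\tau_{k+1}-\sinh\tau_k)=ra(\cosh\tau_k+\cosh\tau_{k+1}).$$

The last step uses $r=\tanh((\tau_{k+1}-\tau_k)/2)$. Thus a weighted average of $|v\cdot u_k|$ and $|v\cdot u_{k+1}|$ equals $ra$, and one of them is at most $ra$. ∎

### B. Theorem 1

*Proof:* Sort the centres $p_1,\dots,p_n$ by first coordinate, and write $v_i=p_{i+1}-p_i=(a_i,b_i)$. Then $a_i\ge0$, $\sum_ia_i\le W-1$ and $|b_i|\le W-1$.

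(a) In a shadow-free placement, the bearing of $u_0$ forces $a_i\ge1$. Lemma 1 then forces $ra_i\ge1$. Summing gives $n-1\le r(W-1)$.

(b) Let $\omega_k(v)=(1-|v\cdot u_k|)_+$, the overlap at bearing $k$ of two nodes with difference $v$. For $v=(a,b)$ with $a\ge0$ and $|b|\le W-1$, we claim that

$$2\omega_0(v)+\sum_{k=1}^{K-1}\omega_k(v)\ge1-ra. \tag{4}$$

For $a\ge1$ this follows from Lemma 1. For $a<1$, apply the lemma to $(1,b)$ to find $k$ with $|v\cdot u_k|\le r+1-a$. The left side of (4) is then at least $2(1-a)+a-r\ge1-ra$.

A point covered by $j\ge1$ shadows lies in the overlap of at most $j-1$ of the pairs $(p_i,p_{i+1})$, because these pairs form a path. The loss $L_k$ at bearing $k$ therefore satisfies $L_k\ge\sum_i\omega_k(v_i)$. Summing (4) over $i$ gives

$$2L_0+\sum_{k=1}^{K-1}L_k\ge n-1-r(W-1).$$

The coefficients on the left add up to $K+1$, which proves (b). ∎

### C. Lemma 2

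*Proof:* Put $z_0=6/\epsilon\ge12$. For $z_0\le z\le6/\epsilon^3$, define

$$a(z)=1-\epsilon-\sqrt{z_0/z},\qquad\Phi(\mu,z)=a(z)|\mu|-\Psi(\mu)/\epsilon-Q_z(\mu).$$

We prove by induction on $|H|$ that $H$ has a matching of size at least $\max_{\mu,z}\Phi$. The lemma follows by taking $z=6/\epsilon^3$.

The empty case is clear. Otherwise the maximum is attained, since $\Psi$ grows quadratically as $|\mu|\to\infty$. We may assume that it is positive. Let $(\mu,z)$ attain it and write $a=a(z)$. Then $\mu\ne0$, $0<a<1$ and $z>z_0$.

*Optimality conditions:* For each edge $h$ with $\mu_h>0$, the derivative in $\mu_h$ vanishes:

$$a=\frac2\epsilon\sum_{v\in h}(\mu(v)-1)_++2\sum_{f:\,(h,f)\text{ linked}}z^{J(h,f)}\mu_f. \tag{5}$$

Let $\mu(v,w)$ be the weight of the edges containing both $v\in X_k$ and $w\in X_l$, where $k\ne l$. Applying (5) to an edge of positive weight through $v$, or through both $v$ and $w$, gives

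$$\mu(v)\le1+\epsilon/2,\qquad\mu(v,w)\le\tfrac12z^{-\max\{k,l\}}. \tag{6}$$

If no such edge exists, the corresponding bound is trivial. Since $z>z_0$, we also have $\partial\Phi/\partial z\ge0$, that is,

$$\sum_{(e,f)\text{ linked}}J(e,f)\,z^{J(e,f)}\mu_e\mu_f\le\tfrac12\sqrt{z_0/z}\;|\mu|. \tag{7}$$

*Cost of choosing an edge:* For $\mu_h>0$, let $\mu^h$ be the restriction of $\mu$ to the edges that meet $h$. By (5), the derivative of $\Phi$ in the direction $\mu^h$ is zero. With $\psi(x)=(x-1)_+^2$, it follows that

$$\Phi(\mu,z)-\Phi(\mu-\mu^h,z)=\frac1\epsilon\sum_vB_v+Q_z(\mu^h), \tag{8}$$

where

$$B_v=\psi\big(\mu(v)-\mu^h(v)\big)-\psi(\mu(v))+\mu^h(v)\,\psi'(\mu(v)).$$

We bound the right side of (8) in three parts.

First, let $v\in h$. Then $\mu^h(v)=\mu(v)$, so $B_v\le2\mu(v)(\mu(v)-1)_+$. By (5) and (6),

$$\frac1\epsilon\sum_{v\in h}B_v\le(1+\epsilon/2)a\le a+\epsilon/2. \tag{9}$$

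Second, let $v\in X_k$ with $v\notin h$. Since $\psi'$ is 2-Lipschitz, $B_v\le\mu^h(v)^2$. Moreover $\mu^h(v)\le\sum_{l\ne k}\mu(v,h_l)$, and (6) gives

$$\sum_{v\in X_k}\mu(v,h_l)^2\le\tfrac12z^{-\max\{k,l\}}\mu(h_l)\le z^{-\max\{k,l\}}.$$

By the triangle inequality in $\ell^2$ and $z\ge12$,

$$\Big(\sum_{v\notin h}\mu^h(v)^2\Big)^{1/2}\le\sum_{j\ge2}2(j-1)z^{-j/2}=\frac2{(\sqrt z-1)^2}\le\frac4z.$$

Therefore

$$\frac1\epsilon\sum_{v\notin h}B_v\le\frac{16}{\epsilon z^2}\le\frac\epsilon2. \tag{10}$$

Third, fix a linked pair $(e,f)$ and write $J=J(e,f)\ge2$. An edge meeting both either contains one of their at most $J$ common vertices, or contains $e_k$ and $f_l$ for some $k\ne l$. By (6), such edges have total weight at most $\frac54J+(z-1)^{-2}\le2J$. Hence (7) gives

$$\sum_h\mu_h\,Q_z(\mu^h)\le\sqrt{z_0/z}\;|\mu|. \tag{11}$$

*Induction step:* Choose $h$ with probability $\mu_h/|\mu|$. By (9)–(11), the mean of (8) is at most $a+\epsilon+\sqrt{z_0/z}=1$. Fix an $h$ for which (8) is at most 1.

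The weights $\mu-\mu^h$ are supported on the edges disjoint from $h$. By induction, those edges contain a matching of size at least $\Phi(\mu-\mu^h,z)\ge\Phi(\mu,z)-1$. Adding $h$ completes the induction. ∎

### D. Lemma 3

*Proof:* Put $\epsilon=1/s$, $D=U-1$ and $L=2s^2$. In this proof, $u_k$ denotes $u_{\theta_k}$.

*A measure with uniform projections:* Project the uniform measure on a sphere of diameter $D$ onto its equatorial disc. Call the result $\sigma$, normalized to total mass $D$. By Archimedes' theorem, the image of $\sigma$ under $y\mapsto y\cdot u$ is Lebesgue measure on $[-D/2,D/2]$ for every unit vector $u$.

Given $y\cdot u=t$, the point $y$ has the arcsine distribution on a chord of length $\ell(t)=\sqrt{D^2-4t^2}$. The arcsine density is convex, so among subsegments of length $\xi\le\ell(t)$, an end segment has the largest probability. That probability is $\frac2\pi\arcsin\sqrt{\xi/\ell(t)}$. Hence any segment of length $\xi$ has conditional probability at most $\sqrt{\xi/\ell(t)}$.

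Let $I(x,y)=\{k:|(x-y)\cdot u_k|\le L\}$. Let $A_j$ be the $\sigma\times\sigma$ measure of the pairs with $|I|\ge2$ and $\max I=j$.

Fix $k<j$, and let $\gamma\le\pi/2$ be the distance between $\theta_k$ and $\theta_j$. Given $x$ and $t=y\cdot u_j$, the condition $k\in I$ confines $y$ to a segment of length

$$\xi=2L/\sin\gamma\le\pi LUs^{-16j}.$$

The points $x$ with $|x\cdot u_j-t|\le L$ have mass at most $2L$. The pairs with $k,j\in I$ therefore have mass at most

$$2L\int_{-D/2}^{D/2}\sqrt{\frac{\xi}{\ell(t)}}\,dt\le2L\sqrt{\xi D}\int_{-D/2}^{D/2}\frac{dt}{\ell(t)}=\pi L\sqrt{\xi D}.$$

Summing over $k$ and using $(2\pi)^{3/2}<16$, we obtain

$$A_j\le16\,j\,s^{3-8j}\,U. \tag{12}$$

*Random strips:* For each bearing, divide the projection axis into cells $[i\epsilon,(i+1)\epsilon)$, $i\in\mathbb Z$. Mark each cell with probability $\kappa=1/(s(s+2))$, independently over all cells and bearings. Select cell $i$ if the last marked index not exceeding $i$ equals $i-j(s+2)$ for some $1\le j\le s^2$.

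Two selected indices of one bearing differ by at least $s+2$. Indeed, either they have the same last mark, or the last mark of the larger index lies beyond the smaller one. Points in different selected cells are thus at least $1+\epsilon$ apart.

The same spacing shows that the selection probability $\lambda$ is at most $\epsilon$. Since $(1-\kappa)^{s+2}\ge1-\epsilon$ and $(1-\epsilon)^{s^2}\le\epsilon$,

$$\lambda=\sum_{j=1}^{s^2}\kappa(1-\kappa)^{j(s+2)}\ge\frac{(1-\epsilon)^2}{s+2}\ge\epsilon(1-4\epsilon)\ge\frac\epsilon2.$$

Let $\chi_k(x)=1/\lambda$ if $x\cdot u_k$ lies in a selected cell of bearing $k$, and $\chi_k(x)=0$ otherwise. Then $\mathbb E\chi_k(x)=1$ and $\mathbb E[\chi_k(x)\chi_k(y)]\le1/\lambda$. The selection of cell $i$ depends only on the marks in $[i-s^2(s+2),\,i]$. Hence $\mathbb E[\chi_k(x)\chi_k(y)]=1$ whenever $k\notin I(x,y)$.

*The hypergraph:* Let $X_k$ consist of the selected cells of bearing $k$ that meet $[-D/2,D/2]$. For $e\in X_1\times\dots\times X_m$, put $C_e=\{x:x\cdot u_k\in e_k\ \forall k\}$. Let $H$ consist of the tuples with $\sigma(C_e)>0$, and set

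$$\mu_e=\frac\lambda\epsilon\int_{C_e}\prod_k\chi_k\,d\sigma.$$

Then $\mathbb E|\mu|=\lambda D/\epsilon\ge(1-4\epsilon)D$.

Let $v$ be a cell of bearing $k$, with strip $S_v=\{x:x\cdot u_k\in v\}$. Conditionally on $v$ being selected,

$$\mu(v)=\frac1\epsilon\int_{S_v}\prod_{l\ne k}\chi_l\,d\sigma$$

has mean at most 1. The conditional mean of $(\mu(v)-1)_+^2$ is therefore at most the conditional variance, which is at most

$$\epsilon^{-2}\iint_{S_v\times S_v}\mathbf 1_{|I|\ge2}\,\lambda^{1-|I|}\,d\sigma\,d\sigma.$$

Multiply by the selection probability $\lambda\le\epsilon$ and sum over all cells. A pair $(x,y)$ shares at most $|I|$ cells, so

$$\mathbb E\Psi(\mu)\le\iint_{|I|\ge2}|I|\,\lambda^{-|I|}\,d\sigma\,d\sigma.$$

Next let $z=6s^3$. If $(e,f)$ is linked, $x\in C_e$ and $y\in C_f$, then $|I|\ge2$ and $J(e,f)\le\max I$. Hence

$$\mathbb EQ_z(\mu)\le\iint_{|I|\ge2}z^{\max I}\,\lambda^{-|I|}\,d\sigma\,d\sigma.$$

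When $\max I=j$, we have $|I|\le j$, $|I|/\epsilon\le z^j$ and $\lambda^{-|I|}\le(2s)^j$. By (12) and $s\ge12$,

$$\mathbb E\big[\Psi(\mu)/\epsilon+Q_z(\mu)\big]\le32s^3U\sum_{j\ge2}j(12s^{-4})^j\le96s^3U(12s^{-4})^2\le\epsilon U.$$

By Lemma 2, some outcome has a matching of size at least

$$(1-2\epsilon)(1-4\epsilon)(U-1)-\epsilon U\ge(1-8\epsilon)U.$$

For each edge $e$ of this matching, choose a point of $C_e$ in the disc. At every bearing, these points project into different selected cells, as required. ∎

### E. Lemma 4

*Proof:* (a) Since $U$ is good, every gap is either *short*, of length at most $1/(\Lambda U)$, or *long*, of length at least $\Lambda/U$. Moreover, the $j$-th largest short gap is at most $\Lambda^{-j}/U$, and the $j$-th smallest long gap is at least $\Lambda^j/U$. The short gaps thus have total length at most $1/(sU)$. In particular, there is a long gap.

The long gaps divide $\Theta$ into groups. Rank these gaps by increasing length, and give each group the smallest rank of a long gap that borders it. Order the groups by this rank, and choose a representative $\theta_l$ from the $l$-th group.

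A gap borders at most two groups, so the $l$-th group has rank at least $l/2$. Any arc from $\theta_l$ to another representative contains a long gap bordering the $l$-th group. Its length is therefore at least $\Lambda^{l/2}/U=s^{16l}/U$.

Apply Lemma 3 to the representatives. Every bearing is within $1/(sU)$ of its representative, and the chosen points are at most $U$ apart. Passing from a representative to another bearing in its group thus changes each projected distance by at most $1/s$. All projected distances remain at least 1, so the points form a shadow-free placement.

(b) Consider the $K$ numbers $-\log_\Lambda\gamma$, where $\gamma$ runs over the gap lengths with multiplicity. The diameter $\Lambda^t$ fails to be good exactly when some interval $(t-j,t+j)$ contains at least $j$ of these numbers. The set of such $t$ is open.

Any compact subset of this set is covered by finitely many of these intervals. In a minimal subcover, no point lies in more than two intervals. Each interval has length at most twice the count of numbers it contains, so the total length is at most $4K$. ∎

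### F. Theorem 2

*Proof:* Let $w=W^{1/(288K)}$. The claim is trivial if $w\le17$. Otherwise take $s=\lfloor w\rfloor\ge17$ and $\Lambda=s^{32}$, so that $T=\log_\Lambda W\ge9K$.

The interval $[1/32,\,T-1/32]$ has length greater than $8K$. By Lemma 4(b), it contains a $t$ for which $U_1=\Lambda^t$ and $U_2=\Lambda^{T-t}$ are both good. Both are at least $s$, and $U_1U_2=W$. Let $P_1$ and $P_2$ be the placements given by Lemma 4(a), and put

$$P=\{p_1+U_1p_2:\ p_1\in P_1,\ p_2\in P_2\}.$$

Every point of $P$ has norm at most $(U_1-1)/2+U_1(U_2-1)/2=(W-1)/2$.

Fix a bearing in $\Theta$. Two distinct pairs $(p_1,p_2)$ with the same $p_2$ give projected distance at least 1. Two pairs with different $p_2$ give projected distance at least $U_1-(U_1-1)=1$. Thus $P$ is shadow-free, and

$$|P|\ge(1-8/s)^2W\ge(1-16/s)W\ge(1-17/w)W,$$

where the last step uses $s\ge w-1\ge16w/17$. ∎

### G. Corollary 2

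*Proof:* (a) Subsets of shadow-free placements are shadow-free. By Theorem 2, we can replace $P_i$ with a shadow-free placement of $\min\{|P_i|,\lceil(1-\eta)W\rceil\}$ nodes. By (1), each new gain is at least $1-\eta$ times the old one. The right side of (3) does not increase.

(b) The first statement follows from Theorem 2. If $g_0(n)\ge y$, then $(1-1/W)^n\le\eta$. Since $-\ln(1-1/W)\le1/(W-1)$, this gives $n\ge(W-1)\ln(1/\eta)$. Finally, $\eta W\ge1$ implies $y\le W-1$. ∎

### H. Theorem 3

*Proof: Lower bound.* Fix a placement $P$ of $n$ nodes. For $w\ge1$, let $G_w(\theta)$ be the length of the union in (1) when each interval is enlarged to length $w$ about its centre. Put

$$Z(w)=\frac1{2\pi}\int_0^{2\pi}\big(nw-G_w(\theta)\big)\,d\theta,$$

so that $Z(1)=n-\bar G(P)$. We first prove that

$$Z(w)\le\frac\pi2\,w^2Z(1). \tag{13}$$

Let $u_\theta^\perp=(-\sin\theta,\cos\theta)$, and say that $q$ is *ahead* of $p$ if $(q-p)\cdot u_\theta^\perp>0$. This is a total order for all but finitely many $\theta$. Then $nw-G_w(\theta)$ is the sum, over $p$, of the length of the part of $p$'s interval covered by nodes ahead of $p$.

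Fix $p$ and $t\in(0,1)$, and consider the point $p\cdot u_\theta+(t-\frac12)w$ of that interval. For $q\ne p$, write $q-p=d_qu_{\theta_q}^\perp$, where $d_q\ge1$. Node $q$ is ahead of $p$ and covers this point exactly when

$$\cos(\theta-\theta_q)>0,\qquad-(1-t)w<d_q\sin(\theta-\theta_q)<tw.$$

With $\varphi(x)=\arcsin\min\{1,x\}$, these angles form the arc

$$R_{p,q,t}(w)=\Big(\theta_q-\varphi\big((1-t)w/d_q\big),\ \theta_q+\varphi\big(tw/d_q\big)\Big).$$

Consequently,

$$Z(w)=\frac w{2\pi}\sum_p\int_0^1\Big|\bigcup_{q\ne p}R_{p,q,t}(w)\Big|\,dt. \tag{14}$$

We have $\varphi(x)\ge x$ for $0\le x\le1$, and $\varphi(x)\le\pi x/2$ for all $x\ge0$. Thus $R_{p,q,t}(1)$ has length at least $1/d_q$. When the size grows from 1 to $w$, its right end moves by at most $(\pi w/2-1)t/d_q$, and its left end by at most $(\pi w/2-1)(1-t)/d_q$.

Take a connected component of $\bigcup_qR_{p,q,t}(1)$, of length $\ell$. Every arc in it has $1/d_q\le\ell$. The enlarged arcs therefore extend the component by at most $(\pi w/2-1)t\ell$ on the right and $(\pi w/2-1)(1-t)\ell$ on the left. They cover a length of at most $\pi w\ell/2$, which also holds if the component is the whole circle. Summing over components in (14) proves (13).

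Since $G_w\le W-1+w$, we have $Z(w)\ge(n-1)w-(W-1)$. Choose $w=2(W-1)/(n-1)$. Then $Z(w)\ge W-1$, and (13) gives

$$Z(1)\ge\frac{(n-1)^2}{2\pi(W-1)}.$$

*Upper bound.* Place the nodes on a diameter with spacing $d=(W-1)/(n-1)\ge1$. The mean loss is $n-1$ times

$$\frac2\pi\int_0^{\pi/2}(1-d\sin\theta)_+\,d\theta=\frac2\pi\int_0^1\frac{1-y}{\sqrt{d^2-y^2}}\,dy\le\frac2{\pi d}\int_0^1\frac{1-y}{\sqrt{1-y^2}}\,dy=\frac{1-2/\pi}{d}.$$

This is the stated bound. ∎
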